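# SHARP LOWER BOUNDS FOR THE RATE OF CONVERGENCE OF FINITE PREDICTOR COEFFICIENTS UNDER LONG MEMORY

Claude

*Autonomous unpublished manuscript*

Inoue and Kasahara showed that the finite predictor coefficients of a long memory process with regularly varying MA and AR coefficients approach their limits at the rate $1/n$. We determine how much faster the convergence can be, when the rate is required of every fixed coefficient. Consider purely nondeterministic processes whose partial sums have variance growing at least like a power of exponent greater than one. If the AR coefficients satisfy $\sum|a_n|+\sum na_n^2<\infty$, the rate $o(1/n)$ is impossible. For $0\le s<1/2$ and $L$ nondecreasing and slowly varying, some such process with $\sum n^s|a_n|<\infty$ attains the rate $n^{2s-2}L(n)^2$ if and only if $\sum 1/\{nL(n)\}<\infty$. With no condition on the AR coefficients, the first $n^\theta$ finite predictor coefficients can equal their limits for all large $n$, for any $\theta<1$, but the first $\varepsilon n$ cannot.

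**1. Introduction.** Throughout, a *process* is a real, centered, weakly stationary and purely nondeterministic sequence $\{X_k:k\in\mathbf Z\}$. We denote its autocovariance function by $\gamma$ and its spectral density with respect to $d\lambda/(2\pi)$ by $w$. The best linear predictor of $X_0$ from $X_{-n},\dots,X_{-1}$ is written

$$\sum_{j=1}^n\phi_{n,j}X_{-j},$$

and $\alpha_n:=\phi_{n,n}$ is the partial autocorrelation function (PACF). Let $h$ be the outer function with $|h|^2=w$ and $h(0)>0$. The MA and AR coefficients are given by $h(z)=\sum c_nz^n$ and $-1/h(z)=\sum a_nz^n$. For each $j$, the finite predictor coefficient $\phi_{n,j}$ tends to $\phi_j:=c_0a_j$ as $n\to\infty$. Under the condition

$$\sum_{n=0}^\infty|a_n|<\infty,\tag{1.1}$$

the predictor from the infinite past is $\sum_j\phi_jX_{-j}$.

The speed of this convergence is a classical subject; see Baxter [3] and Section 7.6 of [17]. For long memory processes, that is, those with $\sum|\gamma(n)|=\infty$, the basic result is due to Inoue and Kasahara [12]. They assume that, for some $d\in(0,1/2)$ and slowly varying $\ell$,

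$$c_n\sim n^{d-1}\ell(n),\qquad a_n\sim\frac{d\sin(\pi d)}{\pi}\,\frac{n^{-1-d}}{\ell(n)},\tag{1.2}$$

and prove ([12], Theorem 3.3) that

$$\lim_{n\to\infty}n(\phi_{n,j}-\phi_j)=d^2\sum_{u\ge j}\phi_u.\tag{1.3}$$

They point out that the rate $1/n$ is the same for all strengths of memory.

Later work gave precise asymptotics of the PACF under (1.2) and for fractional ARIMA processes [11, 6], for their multivariate versions [13], and for fractional Gaussian noise [7]. Upper bounds of Baxter type were extended in [13, 20]. In the univariate long memory cases just listed, $\alpha_n\sim d/n$, so the elementary identity $\phi_{n,1}-\phi_1=\sum_{k>n}\alpha_k\alpha_{k-1}$ again gives the rate $1/n$. One might therefore expect long memory itself to forbid faster convergence. We know of no earlier result which decides this.

We say that a process *attains the rate* $\varepsilon_n$ if

$$\phi_{n,j}-\phi_j=O(\varepsilon_n)\quad(n\to\infty)\qquad\text{for every fixed }j\in\mathbf N.$$

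The constants may depend on $j$. All $j$ must be taken into account, since any given finite number of these differences can vanish for trivial reasons (Remark 1). Most of our results concern processes with

$$\liminf_{N\to\infty}\frac{\log\operatorname{Var}(X_1+\dots+X_N)}{\log N}>1.\tag{1.4}$$

This holds if $\gamma$ is regularly varying with index in $(-1,0)$, and in particular under the first half of (1.2). It also holds if, for some $d\in(0,1/2)$,

$$w(e^{i\lambda})=|1-e^{i\lambda}|^{-2d}w_*(e^{i\lambda}),\qquad w_*\text{ continuous and positive}.\tag{1.5}$$

Under (1.4), there are three regimes, distinguished by the AR coefficients.

First, if (1.1) holds and $\sum na_n^2<\infty$, then no rate $o(1/n)$ is attained (Theorem 3.2). Thus the rate in (1.3) is the best possible whenever $a_n=O(n^{-1-\varepsilon})$ for some $\varepsilon>0$.

Second, let $0\le s<1/2$, and let $L$ be nondecreasing and slowly varying. Some process with (1.4) and $\sum n^s|a_n|<\infty$ attains the rate $n^{2s-2}L(n)^2$ if and only if

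$$\sum_{n=1}^\infty\frac1{nL(n)}<\infty\tag{1.6}$$

(Theorem 5.1). This is our main result. In particular, under (1.1) and (1.4), the rate $n^{-2}(\log n)^b$ is attainable exactly when $b>2$. For any $d\in(s,1/2)$, the examples can be chosen to satisfy (1.5), the first half of (1.2), and $\sum n^ta_n^2<\infty$ for all $t<1$. Hence (1.3) fails if the second half of (1.2) is weakened to (1.1). The exponent $2$ is a barrier even without (1.4): every long memory process with (1.1) has $\sum_n|\phi_{n,j}-\phi_j|^{1/2}=\infty$ for some $j$ (Theorem 3.4).

Third, without (1.1) there is no lower bound for fixed $j$. For each $\theta\in(0,1)$, there is a process with (1.5) such that $\phi_{n,j}=\phi_j$ for all large $n$ and all $j\le n^\theta$. If $\theta<d$, it also satisfies the first half of (1.2). Under (1.4), the range $j\le n^\theta$ cannot be extended to $j\le\varepsilon n$ (Theorem 5.2).

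The lower bounds rest on the following observation. Under (1.1), the density $w$ agrees on some arc with the density of a short memory process. We show that this makes a nonzero linear filter of $\{\alpha_n\}$ small. On the other hand, fast convergence of the $\phi_{n,j}$ makes the shifts of $\{\alpha_n\}$ nearly orthogonal. The two facts are compatible only if $\{\alpha_n\}$ is itself small, and long memory prevents this.

Section 2 turns this observation into a weighted inequality, and Section 3 derives the lower bounds from it. In Section 4 we study random perturbations of the PACF of the fractional ARIMA$(0,d,0)$ process. In Section 5 we use them to construct the examples.

**2. A weighted inequality for the partial autocorrelations.** We write $z=e^{i\lambda}$ with $|\lambda|\le\pi$, $\int f$ for the mean of $f$ over the unit circle, $\hat f(k):=\int z^{-k}f$ and $\langle n\rangle:=1+|n|$. The letters $C,c$ denote positive constants which may change from line to line.

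2.1. *Prediction polynomials.* Let $\sigma_n^2$ and $\sigma^2=c_0^2$ be the finite and infinite prediction error variances. We put

$$A_n(z):=1-\sum_{j=1}^n\phi_{n,j}z^j=\sum_jp_{n,j}z^j,\qquad B_n(z):=z^nA_n(1/z),$$

$$A(z):=\frac{\sigma}{h(z)}=\sum_{j\ge0}p_jz^j,\qquad \frac1{A(z)}=\sum_{j\ge0}q_jz^j.$$

Thus $w=\sigma^2/|A|^2$ and $\phi_{n,j}-\phi_j=p_j-p_{n,j}$, where $\phi_{n,j}:=0$ for $j>n$. The Durbin–Levinson recursion reads

$$A_n=A_{n-1}-\alpha_nzB_{n-1},\qquad B_n=zB_{n-1}-\alpha_nA_{n-1}.\tag{2.1}$$

We use the following standard facts. See Chapters 1, 2, 5 and 6 of [18], or [4] for an account in the language of time series.

(F1) Every sequence in $(-1,1)$ is the PACF of a unique even probability measure on the circle. For this measure, or any positive multiple of it, $\sigma_n^2=\gamma(0)\prod_{k=1}^n(1-\alpha_k^2)$, the polynomial $A_n$ has no zeros in $|z|\le1$, and $\sigma_n^2/|A_n|^2$ has Fourier coefficients $\gamma(k)$ for $|k|\le n$.

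(F2) For a process, $\sum\alpha_n^2<\infty$, $A_n\to A$ locally uniformly in $|z|<1$, and $\int|A_n-A|^2w=\sigma_n^2-\sigma^2\to0$.

(F3) (Baxter's theorem; [2] and [18], Section 5.2.) Let $s\ge0$. If $w$ is continuous and positive and $\sum\langle n\rangle^s|\gamma(n)|<\infty$, then $\sum n^s|\alpha_n|<\infty$. Also, $\sum|\alpha_n|<\infty$ implies $\sum|\gamma(n)|<\infty$.

(F4) (Strong Szegő theorem.) If a process has $\sum_{k\ge1}k|\widehat{\log w}(k)|^2<\infty$, then $\sum n\alpha_n^2<\infty$.

We set $\alpha_0:=-1$, $\alpha_n:=0$ for $n<0$, and $A_n:=1$ for $n\le0$. The numbers $g_{n,k}:=\widehat{A_nw}(k)$ are real. By the normal equations, the Schwarz inequality and (F2),

$$g_{n,k}=0\ \ (1\le k\le n),\qquad|g_{n,k}|\le\gamma(0),\qquad\lim_{n\to\infty}g_{n,-i}=\sigma^2q_i\ \ (i\ge0).\tag{2.2}$$

LEMMA 2.1. *For $n,i,j\ge1$ and $m\ge0$,*

$$p_{n,n-m}=-\sum_{l=0}^m\alpha_{n-l}\,p_{n-1-l,m-l},\tag{2.3}$$

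$$p_{n,j}-p_{n-1,j}=\sum_{l=1}^j\alpha_n\alpha_{n-l}\,p_{n-1-l,j-l},\tag{2.4}$$

$$g_{n,n+i}=\sum_{l=1}^i\alpha_{n+l}\,g_{n+l-1,l-i}.\tag{2.5}$$

PROOF. Iterating the second recursion in (2.1) gives $B_n=-\sum_{l\ge0}\alpha_{n-l}z^lA_{n-1-l}$ for $n\ge0$. This is (2.3). Substituting it in the first recursion gives (2.4). On the circle,

$$A_n=A_{n+i}+\sum_{l=1}^i\alpha_{n+l}z^{n+l}\overline{A_{n+l-1}}.$$

Integrating against $z^{-n-i}w$ and using $g_{n+i,n+i}=0$, we obtain (2.5). □

2.2. *Spectral densities which agree on an arc.* Let $\tilde w$ be the density of a second process, whose associated objects carry a tilde. For the rest of this section we assume:

(C) Both $w$ and $\tilde w$ are bounded away from zero, and $\chi w=\chi\tilde w$ for some real, even $C^\infty$ function $\chi\not\equiv0$.

Comparing the orthogonal polynomials of two weights is a familiar device; see, for example, [15]. What we need is a relation between the two PACFs.

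LEMMA 2.2. *Under* (C), *there are real numbers $\kappa_l(n)$, $l\in\mathbf Z$, $n\ge1$, such that $|\kappa_l(n)|\le C\langle l\rangle^{-3}$, the limits $\kappa_l:=\lim_n\kappa_l(n)$ exist and are not all zero, and*

$$\Big|\sum_{l\in\mathbf Z}\kappa_l(n)\alpha_{n+l}\Big|\le C\sum_{l\in\mathbf Z}\langle l\rangle^{-3}|\tilde\alpha_{n+l}|,\qquad n\ge1.\tag{2.6}$$

PROOF. The sequence $\hat\chi$ is real, even and rapidly decreasing. By the first part of (2.2),

$$\int\chi z^{-n}\tilde A_nA_nw=\sum_{i\ge1,\,m\ge0}\hat\chi(i+m)g_{n,n+i}\tilde p_{n,m}+\sum_{i,m\ge0}\hat\chi(i+m)g_{n,-i}\tilde p_{n,n-m}.$$

By (C), the left-hand side is unchanged when the two processes are interchanged. Hence so is

$$K_n:=\sum_{i\ge1,\,m\ge0}\hat\chi(i+m)g_{n,n+i}\tilde p_{n,m}-\sum_{i,m\ge0}\hat\chi(i+m)\tilde g_{n,-i}p_{n,n-m}.$$

By (2.5) and (2.3), $K_n=\sum_l\kappa_l(n)\alpha_{n+l}$, where

$$\kappa_l(n):=\sum_{i,m\ge0}\hat\chi(l+i+m)\,g_{n+l-1,-i}\,\tilde p_{n,m},\qquad l\ge1,$$

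$$\kappa_{-l}(n):=\sum_{i,m\ge0}\hat\chi(l+i+m)\,\tilde g_{n,-i}\,p_{n-1-l,m},\qquad l\ge0.$$

The factors $g,\tilde g,p,\tilde p$ are uniformly bounded, by (2.2) and $\int|A_n|^2\le\gamma(0)/\operatorname{ess\,inf}w$. So all the series converge absolutely, and $|\kappa_l(n)|\le C\langle l\rangle^{-3}$. Interchanging the processes gives an expression of the same kind for $K_n$ in terms of $\tilde\alpha$. This proves (2.6).

By dominated convergence,

$$\kappa_l=\sigma^2\int\chi z^l\tilde A/A\quad(l\ge1),\qquad\kappa_{-l}=\tilde\sigma^2\int\chi z^lA/\tilde A\quad(l\ge0).$$

The second integral is real, so we may conjugate its integrand. Where $\chi\ne0$, the equality $w=\tilde w$ says that $\tilde\sigma^2\,\overline{A/\tilde A}=\sigma^2\tilde A/A$. Therefore the first formula holds for all $l\in\mathbf Z$. The function $\sigma^2\chi\tilde A/A$ has modulus $\sigma\tilde\sigma|\chi|$, so its Fourier coefficients are not all zero. □

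2.3. *The inequality.* We call a positive sequence $\{\omega_n:n\in\mathbf Z\}$ a *weight* if it is bounded and $\omega_m\le\langle m-n\rangle^3\omega_n$ for all $m,n$. We put $\|x\|_\omega^2:=\sum_{n\in\mathbf Z}\omega_nx_n^2$. In this norm, the shift by $l$ has norm at most $\langle l\rangle^{3/2}$.

The next proof expands the square of a filtered PACF into diagonal and telescoping terms, as is done in higher-order Szegő sum rules (cf. [19]).

PROPOSITION 2.3. *Under* (C), *there exist $J\in\mathbf N$ and $C$ such that, with $e_n:=\max_{1\le j\le J}|\phi_{n,j}-\phi_j|$, every weight $\omega$ satisfies*

$$\|\alpha\|_\omega^2\le C\Big\{\|\tilde\alpha\|_\omega^2+\sum_{n\ge1}e_n\max_{|m-n|\le J}|\omega_{m+1}-\omega_m|\Big\}.\tag{2.7}$$

PROOF. Let $R$ be the expression in braces. Since $\tilde\alpha_0=-1$, we have $\omega_n\le\langle n\rangle^3R$. We use this to bound any fixed finite set of terms. No choice made below depends on $\omega$.

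Take $l_0$ with $\kappa_{l_0}\ne0$, and put $b:=|\kappa_{l_0}|\langle l_0\rangle^{-3/2}$. Choose $M>|l_0|$, and then $n_0$, so that

$$\sum_{|l|>M}\langle l\rangle^{3/2}\sup_n|\kappa_l(n)|\le\frac b4,\qquad\sum_{|l|\le M}\langle l\rangle^{3/2}\sup_{n\ge n_0}|\kappa_l(n)-\kappa_l|\le\frac b4.$$

Let $y_n:=\sum_{|l|\le M}\kappa_l\alpha_{n+l}$, which vanishes for $n<-M$. By (2.6) and Minkowski's inequality, $\|y\|_\omega\le(b/2)\|\alpha\|_\omega+CR^{1/2}$. Hence

$$\|y\|_\omega^2\le(b^2/2)\|\alpha\|_\omega^2+CR.\tag{2.8}$$

On the other hand, expanding the square and keeping one diagonal term, we have

$$\|y\|_\omega^2\ge b^2\|\alpha\|_\omega^2+2\sum_{-M\le l'<l\le M}\kappa_l\kappa_{l'}\sum_n\omega_{n-l}\,\alpha_n\alpha_{n-(l-l')}.\tag{2.9}$$

Put $J:=2M$ and $D_{n,j}:=\sum_{i=1}^jq_{j-i}(p_{n,i}-p_i)$ for $1\le j\le J$. Then $|D_{n,j}|\le Ce_n\to0$. In (2.4) we have $p_{n-1-l,j-l}=p_{j-l}+o(1)$. Since $\{q_j\}$ is the convolution inverse of $\{p_j\}$, it follows that

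$$\alpha_n\alpha_{n-j}=D_{n,j}-D_{n-1,j}+o(1)\sum_{i=0}^J\alpha_{n-i}^2,\qquad1\le j\le J.$$

We multiply by $\omega_{n-l}$ and sum by parts, starting from a large fixed index. There is no boundary term at infinity because $\omega$ is bounded. Thus, for every $\eta>0$,

$$\Big|\sum_n\omega_{n-l}\,\alpha_n\alpha_{n-j}\Big|\le\eta\|\alpha\|_\omega^2+C_\eta R,\qquad|l|\le M,\ 1\le j\le J.$$

For small $\eta$, (2.9) now gives $\|y\|_\omega^2\ge(3b^2/4)\|\alpha\|_\omega^2-CR$. As $\|\alpha\|_\omega<\infty$ by (F2), this and (2.8) prove (2.7). □

**3. Lower bounds for the rate of convergence.** Suppose that (1.1) holds. Then $A$ is continuous on the circle and $w$ is bounded away from zero. Choose a nondegenerate closed interval $I\subset(0,\pi)$ on which $A(e^{i\lambda})\ne0$, and a smooth even function $f\ge0$ on the circle whose zero set is $I\cup(-I)$. Then

$$\tilde w:=\frac{\sigma^2}{|A|^2+f}$$

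is continuous and positive, and (C) holds. In this section $J$ and $e_n$ are those of Proposition 2.3 for this $\tilde w$.

By Wiener's lemma for the algebra of functions with $\sum\langle n\rangle^s|\hat u(n)|<\infty$, and by (F3),

$$\sum_n\langle n\rangle^s|a_n|<\infty\quad\Longrightarrow\quad\sum_n\langle n\rangle^s|\tilde\alpha_n|<\infty\qquad(s\ge0).\tag{3.1}$$

Condition (1.4) enters only through the next lemma. Related estimates are in [8].

LEMMA 3.1. *Let a process satisfy* (1.4), *and let $E\subset\mathbf N$ be such that $\sum_{n\in E}|\alpha_n|<\infty$. Then, for some $c>0$ and all large $N$,*

$$\sum_{1\le n\le N,\ n\notin E}|\alpha_n|\ge c\log N,\qquad\sum_{1\le n\le N,\ n\notin E}n\alpha_n^2\ge c\log N.$$

PROOF. By (2.1), $|A_n|\ge(1-|\alpha_n|)|A_{n-1}|$ on the circle. Hence (F1) gives

$$\frac{\operatorname{Var}(X_1+\dots+X_N)}N\le\max\frac{\sigma_N^2}{|A_N|^2}\le\gamma(0)\prod_{n=1}^N(1-|\alpha_n|)^{-2}.$$

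Since $\alpha_n\to0$, the first bound follows. The second follows from the first by the Schwarz inequality. □

THEOREM 3.2. *Let a process satisfy* (1.1), (1.4) *and $\sum na_n^2<\infty$. Then there is $J$ such that*

$$\liminf_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\max_{j\le J}|\phi_{n,j}-\phi_j|>0.$$

*In particular, $\limsup_nn|\phi_{n,j}-\phi_j|>0$ for some $j$.*

PROOF. Recall that $\sum|k||\hat u(k)|^2=\iint|u(z)-u(\zeta)|^2|z-\zeta|^{-2}$. This quantity is finite for $u=A$ and $u=f$. It is therefore finite for $u=\log\tilde w$, whose increments are bounded by a constant times the sum of those of $A$ and $f$. By (F4), $\sum n\tilde\alpha_n^2<\infty$. Taking $\omega_n=\min(\langle n\rangle,N)$ in (2.7), we get

$$\sum_{n=1}^Nn\alpha_n^2\le C+C\sum_{n=1}^{N+J}e_n.$$

Lemma 3.1 completes the proof. □

Without the assumption $\sum na_n^2<\infty$, we need a weight which is small near the large values of $|\tilde\alpha_n|$.

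LEMMA 3.3. *Assume* (1.1), *and let $0\le s<1/2$. Let $\{x_n:n\in\mathbf Z\}$ be bounded, with $x_n\ge|\tilde\alpha_n|$ for all $n$ and $x_n^2\ge e_n$ for $n\ge1$. Put $t_n:=\sum_k\langle n-k\rangle^{-2}x_k$. Then*

$$\sum_n\frac{\langle n\rangle^s\alpha_n^2}{t_n}\le C\sum_n\langle n\rangle^s\Big\{|\tilde\alpha_n|+\frac{s\,x_n}{\langle n\rangle}+|x_{n+1}-x_n|\Big\}.\tag{3.2}$$

PROOF. We have $t_n\ge x_n$ and $0<t_m\le\langle m-n\rangle^2t_n$. So $\omega_n:=\min(\langle n\rangle^s/t_n,T)$ is a weight for each $T>0$, and $\|\tilde\alpha\|_\omega^2\le\sum\langle n\rangle^s|\tilde\alpha_n|$. For $|m-n|\le J$ we have $e_n\le Ct_m^2$, and hence

$$e_n|\omega_{m+1}-\omega_m|\le C\{s\langle m\rangle^{s-1}t_m+\langle m\rangle^s|t_{m+1}-t_m|\}.$$

Convolution with $\langle\cdot\rangle^{-2}$ commutes with differences, and it is bounded for the norm $\sum\langle n\rangle^v|x_n|$ when $|v|<1$. We use this with $v=s$ and, if $s>0$, with $v=s-1$. Then (3.2) follows from (2.7) on letting $T\to\infty$. □

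THEOREM 3.4. *Let a process satisfy* (1.1) *and $\sum|\gamma(n)|=\infty$. Then, for some $j$,*

$$\sum_n|\phi_{n,j}-\phi_j|^{1/2}=\infty.$$

PROOF. Otherwise $x_n:=|\tilde\alpha_n|+e_n^{1/2}$ is summable, where $e_n:=0$ for $n\le0$. Then $\sum t_n<\infty$, and Lemma 3.3 with $s=0$ gives $\sum\alpha_n^2/t_n<\infty$. By the Schwarz inequality, $\sum|\alpha_n|<\infty$. This contradicts (F3). □

From now on, $L:[1,\infty)\to(0,\infty)$ is nondecreasing and slowly varying, and

$$\delta_n:=n^{s-1}L(n),\qquad n\ge1.$$

We use the elementary properties of such functions ([5], Chapter 1) without comment.

THEOREM 3.5. *Let $0\le s<1/2$. If a process with* (1.4) *and $\sum n^s|a_n|<\infty$ attains the rate $\delta_n^2$, then* (1.6) *holds.*

PROOF. Put $\delta_n:=0$ for $n\le0$. We apply Lemma 3.3 to $x_n:=|\tilde\alpha_n|+C\delta_n$, with $C$ large. The right-hand side of (3.2) is finite by (3.1) and the convergence of

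$$\sum n^{2s-2}L(n+1)\quad\text{and}\quad\sum n^{2s-1}\{L(n+1)-L(n)\}.$$

Thus $\sum_{n\ge1}n^s\alpha_n^2/t_n<\infty$.

Splitting the sum at $k=n/2$, we see that $\sum_k\langle n-k\rangle^{-2}\delta_k\le C\delta_n$ for $n\ge1$. Hence $t_n\le r_n+C\delta_n$, where $r_n:=\sum_k\langle n-k\rangle^{-2}|\tilde\alpha_k|$ is summable. Let $E:=\{n\ge1:r_n>\delta_n\}$. Then $\sum_Et_n<\infty$, so $\sum_E|\alpha_n|<\infty$ by the Schwarz inequality. Outside $E$ we have $t_n\le C\delta_n$, so

$$\sum_{n\in\mathbf N\setminus E}\frac{n\alpha_n^2}{L(n)}<\infty.\tag{3.3}$$

By Lemma 3.1, for some $c>0$ the partial sums of $n\alpha_n^21_{\{n\notin E\}}-c/n$ are bounded below. By Abel summation, this remains true when the terms are multiplied by the nonincreasing sequence $1/L(n)$. So (3.3) implies (1.6). □

REMARK 1. The index $j$ in Theorems 3.2 and 3.4 cannot be bounded independently of the process. The process with $A(z)=(1-z^m)^d$ satisfies the hypotheses of both theorems. It consists of $m$ interlaced uncorrelated processes, so $\phi_{n,j}=\phi_j=0$ for $j<m$.

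**4. Random perturbations of the fractional ARIMA process.** Fix $d\in(0,1/2)$ and $\theta\in(0,1)$. We mark the objects of the fractional ARIMA$(0,d,0)$ process by a superscript $0$. By Hosking [10],

$$A^0(z)=(1-z)^d,\qquad\alpha_n^0=\frac d{n-d}.$$

Consider a real random sequence $\alpha_n=\alpha_n^0+\xi_n$, $n\ge1$, on an auxiliary probability space. We assume that, for some nonrandom $K$ and all $n\ge1$:

(R1) $E[\xi_n]=0$, $|\alpha_n|\le\alpha_1^0$ and $\sum_{k\ge1}\max(-\alpha_k,0)\le K$;

(R2) $\sum_{n\le k\le n+n^\theta}|\alpha_k|\le Kn^{\theta-1}$;

(R3) $\mathcal F_n:=\sigma(\alpha_1,\dots,\alpha_n)$ is independent of $\{\alpha_k:k>n+Kn^\theta\}$.

Since $\alpha_1^0<1$, each realization determines a spectral measure by (F1). We show that this measure inherits the long memory of the unperturbed process. The use of martingale estimates for recursions with decaying random coefficients follows [14] and Chapter 12 of [18]. Here we also need estimates which are uniform up to the spectral singularity.

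4.1. *The spectral density.* Put $n_0:=0$, $n_1:=1$ and $n_{i+1}:=n_i+\lceil Kn_i^\theta\rceil$. For $i\ge1$, let $I_i:=(n_i,n_{i+1}]$, and write $k^-:=n_{i-1}$ for $k\in I_i$. By (R2),

$$\sum_{k^-<l\le k}|\alpha_l|\le Ck^{\theta-1},\qquad\sum_{m<k\le2m}|\alpha_k|\le C,\tag{4.1}$$

and the same bounds hold for $\xi$. The interval $(m,2m]$ meets $O(m^{1-\theta})$ of the blocks $I_i$.

LEMMA 4.1. *Let $1\le m<m'\le2m$, and let $Y_k$ be bounded, complex and $\mathcal F_{k^-}$-measurable. Put $S^2:=\sum_i\max\{|Y_k|^2:k\in I_i\cap(m,m']\}$, where $\max\emptyset:=0$. Then, for $u,t>0$,*

$$P\Big(\Big|\sum_{m<k\le m'}\xi_kY_k\Big|>m^{\theta-1}ut,\ S\le u\Big)\le Ce^{-ct^2},$$

*with $C,c$ depending only on $d,\theta,K$.*

PROOF. Let $Z_i$ be the part of the sum coming from $I_i$. It is $\mathcal F_{n_{i+1}}$-measurable, and $E[Z_i\mid\mathcal F_{n_{i-1}}]=0$ by (R1) and (R3). By (4.1), $|Z_i|\le b_i:=Cm^{\theta-1}\max|Y_k|$, where the maximum is over $I_i\cap(m,m']$. The bound $b_i$ is $\mathcal F_{n_{i-1}}$-measurable.

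We now argue as for Azuma's inequality [1]. For real $\mu$, and $i$ running through the integers of one parity, $\exp\{\mu\sum\operatorname{Re}Z_i-\mu^2\sum b_i^2/2\}$ is a supermartingale. The same holds for the imaginary parts. Markov's inequality, with the optimal $\mu$, gives the result. □

PROPOSITION 4.2. *Assume* (R1)–(R3). *Almost surely, $\{\alpha_n\}$ is the PACF of a process satisfying* (1.5), *and $A_n\to A$ uniformly on closed arcs not containing $1$. Moreover, with a nonrandom $\beta>0$ and a random $C_->0$,*

$$A(e^{i\lambda})=C_-(1-e^{i\lambda})^d\{1+O(|\lambda|^\beta)\},\qquad\lambda\to0,\tag{4.2}$$

$$|A_n(e^{i\lambda})|\asymp(|\lambda|+1/n)^d,\qquad n\ge1,\ |\lambda|\le\pi.\tag{4.3}$$

Here and below, constants in almost sure estimates may depend on the realization.

PROOF. *Step 1: the tail of the recursion.* Let $U_k:=\overline{A_k}/A_k$ on the circle. By (2.1),

$$A_k=A_{k-1}(1-\alpha_kz^kU_{k-1}),\qquad|U_k-U_{k-1}|\le C|\alpha_k|.\tag{4.4}$$

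Adding principal logarithms and using (4.1), we get

$$\log\frac{A_n}{A_m}=-\sum_{m<k\le n}\alpha_k^0z^kU_{k-1}-\sum_{m<k\le n}\xi_kz^kU_{k^-}+O(m^{\theta-1}).$$

On $k>m$, both the supremum and the total variation of $\alpha_k^0U_{k-1}$ are $O(1/m)$. By summation by parts, the first sum is $O(1/(m|\lambda|))$.

Let $0<\varepsilon<(1-\theta)/2$. For fixed $\lambda$ and $m<n\le2m$, Lemma 4.1 shows that the second sum exceeds $m^{(\theta-1)/2+\varepsilon}$ in modulus with probability at most $C\exp(-cm^{2\varepsilon})$. By (4.1) and (4.4), $\langle k\rangle^{-C}\le|A_k|\le\langle k\rangle^C$ with nonrandom $C$. So Bernstein's inequality bounds the Lipschitz constant of this sum in $\lambda$ by a nonrandom power of $\langle m\rangle$. We may therefore take a union bound over $n$ and over a grid of polynomially many $\lambda$. The Borel–Cantelli lemma and summation over dyadic ranges give, almost surely,

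$$\Big|\log\frac{A_n}{A_m}\Big|\le C\Big\{\frac1{m|\lambda|}+m^{(\theta-1)/2+\varepsilon}\Big\},\qquad n\ge m\ge1,\ \lambda\ne0.\tag{4.5}$$

Hence $A_n$ converges locally uniformly in $\lambda\ne0$ to a continuous function $A_\infty$ without zeros. The estimate also applies to $\xi=0$, where the limit is $(1-z)^d$ by (F2).

Fix $0<\rho<\min\{(1-\theta)/2,\,1-2d\}$. The same argument with $Y_k=1$ shows that $\sum_{k>n}\xi_k=O(n^{-\rho})$. Consequently, for some $C_\pm>0$,

$$\prod_{k=1}^n\frac{1\pm\alpha_k}{1\pm\alpha_k^0}=C_\pm\{1+O(n^{-\rho})\}.\tag{4.6}$$

*Step 2: low frequencies.* We have $A_n(1)=\prod_{k=1}^n(1-\alpha_k)\asymp n^{-d}$. Put

$$\Pi_n:=\prod_{k=1}^n\frac{1+\alpha_k}{1-\alpha_k}\asymp\langle n\rangle^{2d},\qquad Q_n:=e^{-in\lambda/2}\frac{A_n(e^{i\lambda})}{A_n(1)}.$$

Identifying $\mathbf C$ with $\mathbf R^2$, we can write (2.1) as

$$Q_n=\mathsf D_n\mathsf RQ_{n-1},\qquad Q_0=1,$$

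where $\mathsf R$ is the rotation by $-\lambda/2$ and $\mathsf D_n:=\operatorname{diag}(1,\Pi_n/\Pi_{n-1})$. The last part of (R1) gives

$$\prod_{l\ge1}\|\mathsf D_l^{-1}\|\le C,\qquad\prod_{l=k}^n\|\mathsf D_l\|\le C\frac{\Pi_n}{\Pi_{k-1}}\le C(n/k)^{2d}.$$

Also $Q_n-1=\mathsf D_n\mathsf R(Q_{n-1}-1)+\mathsf D_n(\mathsf R1-1)$. Since $2d<1$, we obtain

$$c\le|Q_n|\le1+C|\lambda|\sum_{k=1}^n(n/k)^{2d}\le C(1+n|\lambda|).\tag{4.7}$$

These bounds hold for the unperturbed process as well.

Let $\mathsf T_n:=\operatorname{diag}(1,\,C_+\Pi_n^0/(C_-\Pi_n))$. Then $\mathsf T_n\mathsf D_n=\mathsf D_n^0\mathsf T_{n-1}$, and by (4.6), $\mathsf T_n$ differs from the identity by $O(\langle n\rangle^{-\rho})$. The vector $W_n:=\mathsf T_nQ_n-Q_n^0$ satisfies $W_0=0$ and

$$W_n=\mathsf D_n^0\mathsf RW_{n-1}+\mathsf D_n^0(\mathsf T_{n-1}\mathsf R-\mathsf R\mathsf T_{n-1})Q_{n-1}.$$

The commutator has norm $O(|\lambda|n^{-\rho})$. Since $2d+\rho<1$,

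$$|W_n|\le C|\lambda|(1+n|\lambda|)\sum_{k=1}^n(n/k)^{2d}k^{-\rho}\le Cn^{-\rho}(1+n|\lambda|)^2.$$

With (4.6) and (4.7), this yields

$$A_n/A_n^0=C_-\{1+O(n^{-\rho}(1+n|\lambda|)^2)\}.$$

Take $n=\lceil|\lambda|^{-1-\rho/3}\rceil$ and apply (4.5), with small $\varepsilon$, to both processes. We obtain (4.2) for $A_\infty$, with $\beta=\rho/3$. Then (4.3) follows from (4.7) when $n|\lambda|\le1$, and from (4.5) when $n|\lambda|>1$.

*Step 3: identification of the limit.* By (4.3) and dominated convergence, $1/A_n\to1/A_\infty$ in $L^2$. So, by (F1), the spectral measure has the density $\sigma^2/|A_\infty|^2$, where $\sigma^2=\lim\sigma_n^2>0$. This density has the form (1.5), and in particular its logarithm is integrable. Finally, $1/A_n$ converges in $H^2$, so (F2) shows that $A_\infty=A$. □

Fix an even $C^\infty$ function $\psi_0:\mathbf R\to[0,1]$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The polynomial $A_n$ is reproduced by convolution with $\sum_k\psi_0(k/n)e^{ikt}$. The $r$th derivative of this kernel is $O(n^{r+1}(1+n|t|)^{-2})$ on $[-\pi,\pi]$. Thus (4.3) implies

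$$|\partial_\lambda^rA_n(e^{i\lambda})|\le C_rn^r(|\lambda|+1/n)^d,\qquad r\ge0.\tag{4.8}$$

4.2. *The MA and AR coefficients.*

PROPOSITION 4.3. *Assume* (R1)–(R3) *with $\theta<d$. Then, almost surely, $n^{1-d}c_n$ has a finite positive limit.*

PROOF. Put $H:=1/A$, $H_k:=1/A_k$ and $H^*:=C_-^{-1}(1-z)^{-d}$. We have $c_n=\sigma\hat H(n)$ and $\widehat{H^*}(n)\sim n^{d-1}/\{C_-\Gamma(d)\}$. For a small nonrandom $\eta>0$ and large $n$, let

$$\Lambda:=n^{\eta-1},\qquad N:=\lfloor n^{1-\eta d/2}\rfloor,\qquad\psi(\lambda):=1-\psi_0(\lambda/\Lambda).$$

It suffices to show that each term in

$$H-H^*=(1-\psi)(H-H^*)-\psi H^*+\psi H_N+\psi(H-H_N)$$

has $n$th Fourier coefficient $o(n^{d-1})$.

By (4.2), the first term has $L^1$ norm $O(\Lambda^{1-d+\beta})$, which is $o(n^{d-1})$ for small $\eta$. For the second term, one integration by parts gives $O(n^{-1}\Lambda^{-d})=O(n^{d-1-\eta d})$. By (4.3), (4.8) and $1/\Lambda\le N$, the $r$th derivative of the third term has $L^1$ norm $O(N^r)$. Its coefficient is therefore $O((N/n)^r)$ for every $r$.

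For the last term, put $V_k:=U_kH_k$ and $V:=\bar A/A^2$. By (4.3) and (4.4),

$$H_k-H_{k-1}=\alpha_kz^kU_{k-1}H_k,\qquad|V_k|\le C|\lambda|^{-d},\qquad|V_k-V_{k-1}|\le C|\alpha_k||\lambda|^{-d}.$$

Hence, by (4.1),

$$H-H_N=\sum_{k>N}\alpha_k^0z^kV_k+\sum_{k>N}\xi_kz^kV_{k^-}+O(N^{\theta-1}|\lambda|^{-d}).$$

By summation by parts, the first series is $O(N^{-1}|\lambda|^{-1-d})$ and converges uniformly on the support of $\psi$. The second series then converges uniformly there too. After multiplication by $\psi$, the first series and the remainder have total $L^1$ norm

$$O(N^{-1}\Lambda^{-d}+N^{\theta-1})=O(n^{d-1-\eta d/2}+N^{\theta-1}).$$

The second series contributes $\sum_{k>N}\xi_kY_k$, where $Y_k:=\widehat{\psi V_{k^-}}(n-k)$. From (4.3) and (4.5),

$$\int|V_k-V|\le C\int|\lambda|^{-d}\Big\{\min\Big(1,\frac1{k|\lambda|}\Big)+k^{(\theta-1)/2+\varepsilon}\Big\}\le Ck^{(\theta-1)/2+\varepsilon}.$$

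So, for $m<k\le2m$, the number $Y_k$ differs from $\widehat{\psi V}(n-k)$ by $O(m^{(\theta-1)/2+\varepsilon})$. By Bessel's inequality, the quantity $S$ of Lemma 4.1 for this range satisfies

$$S^2\le2\int|V|^2+Cm^{1-\theta}m^{\theta-1+2\varepsilon}.$$

Thus, almost surely, $S\le m^{2\varepsilon}$ for all large $m$, uniformly in $n$.

Apply Lemma 4.1 with $u=m^{2\varepsilon}$, $t=m^\varepsilon$ and $m=2^iN$, $i\ge0$. The exceptional probabilities are summable over $i$ and $n$. Therefore $\sum_{k>N}\xi_kY_k=O(N^{\theta-1+3\varepsilon})$ almost surely. Since $\theta<d$, we have $N^{\theta-1+3\varepsilon}=o(n^{d-1})$ when $\eta$ and $\varepsilon$ are small. □

PROPOSITION 4.4. *Assume* (R1)–(R3), *and suppose that $\sum n^s|\xi_n|<\infty$ for some $s\in[0,d)$. Then $\sum n^s|a_n|<\infty$ almost surely.*

PROOF. Put $\chi_1:=1-\psi_0$ and $\chi_N(\lambda):=\psi_0(N\lambda/2)-\psi_0(N\lambda)$ for $N=2,4,8,\dots$. These functions add up to $1$ for $\lambda\ne0$, and $\chi_N$ is supported in $1/N\le|\lambda|\le4/N$. We fix $N$; the constants below do not depend on it. The norm

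$$\|v\|:=\sum_m(1+|m|/N)^s|\hat v(m)|$$

is submultiplicative and invariant under complex conjugation. Suppose that a smooth $v$ is supported in a set of measure $O(1/N)$, with $|v|\le b$ and $|v''|\le bN^2$. Then $|\hat v(m)|\le CbN^{-1}\min(1,N^2/m^2)$, so $\|v\|\le Cb$.

This has two consequences. By (4.8), $F_k:=\chi_NA_k$ satisfies $\|F_N\|\le CN^{-d}$. Also, multiplying $1/(z-1)$ by a slightly wider cutoff, we get a function $u$ with $\|u\|\le CN$ and $(z-1)u=1$ on the support of $\chi_N$.

We have $F_k=F_{k-1}-\alpha_kz^k\overline{F_{k-1}}$, and so

$$\|F_k-F_{k-1}\|\le C|\alpha_k|(k/N)^s\|F_{k-1}\|,\qquad k>N.\tag{4.9}$$

We remove the nonsummable part $\alpha_k^0$ by a substitution of Harris–Lutz type [9]. Put

$$F_k^*:=F_k+\alpha_{k+1}^0z^{k+1}u\overline{F_k}.$$

Then $\|F_k^*-F_k\|\le C(N/k)^{1-s}\|F_k\|\le\|F_k\|/2$ for $k\ge MN$, where $M$ is a large integer independent of $N$. By (4.9) and (4.1), $\|F_{MN}\|\le CN^{-d}$. A direct computation gives

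$$F_k^*-F_{k-1}^*=-\xi_kz^k\overline{F_{k-1}}+z^{k+1}u\,(\alpha_{k+1}^0\overline{F_k}-\alpha_k^0\overline{F_{k-1}}).$$

Using (4.9) again, we find that, for $k>MN$,

$$\|F_k^*-F_{k-1}^*\|\le C\{k^s|\xi_k|+k^{-1}(N/k)^{1-2s}\}\|F_{k-1}^*\|.$$

Since $s<1/2$, the sum over $k>N$ of the factors in braces is bounded uniformly in $N$. Thus $\sup_{k\ge MN}\|F_k\|\le CN^{-d}$, and Fatou's lemma gives $\|\chi_NA\|\le CN^{-d}$. Therefore

$$\sum_m\langle m\rangle^s|\widehat{\chi_NA}(m)|\le CN^{s-d}.$$

Summing over $N=1,2,4,\dots$ proves the proposition. □

**5. Long memory processes with fast convergence.** We first show that Theorem 3.5 is sharp.

THEOREM 5.1. *Let $0\le s<d<1/2$, and let $L$ be positive, nondecreasing and slowly varying. The following are equivalent:*

(i) $\sum_n1/\{nL(n)\}<\infty$;

(ii) *some process with* (1.4) *and $\sum n^s|a_n|<\infty$ attains the rate $n^{2s-2}L(n)^2$;*

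(iii) *there is a process as in* (ii) *which also satisfies* (1.5), *$c_n\sim Cn^{d-1}$ for some $C>0$, and $\sum n^ta_n^2<\infty$ for every $t<1$.*

PROOF. Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 3.5. Assume (i), so that $L(n)\to\infty$. The idea is to add to $\alpha^0$ pairs of opposite spikes at distance $j$, which cancel the sums $\sum_k\alpha_k^0\alpha_{k-j}^0$.

*Step 1: construction.* Let $G(n):=n^{2s}L(n)^2=n^2\delta_n^2$. Take a large integer $m_1$, and put $m_{i+1}:=m_i+\lceil G(m_i)\rceil$. Define $j(i)\ge1$ by letting $2^{j(i)-1}$ be the largest power of $2$ dividing $i$. Thus each value $j$ recurs with period $2^j$. Call $i$ *active* if $2^{j(i)}\le L(m_i)$.

Let $\zeta_1,\zeta_2,\dots$ be independent symmetric random signs. For active $i$, with $j=j(i)$, put

$$y_i:=\Big(\sum_{m_i\le k<m_{i+2^j}}\alpha_k^0\alpha_{k-j}^0\Big)^{1/2},\qquad\xi_{m_i}:=\zeta_iy_i,\qquad\xi_{m_i-j}:=-\zeta_iy_i.$$

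All other $\xi_k$ are zero, and $\alpha_k:=\alpha_k^0+\xi_k$.

For $m_1$ large, we have $L(m)\lceil G(2m)\rceil\le m$ whenever $m\ge m_1$. Hence, for active $i$, we have $m_{i+2^j}\le2m_i$ and $m_{i+2^j}-m_i\le C2^jG(m_i)$. It follows that

$$y_i\le C2^{j(i)/2}\delta_{m_i}\le CL(m_i)^{1/2}\delta_{m_i},\tag{5.1}$$

with $C$ independent of $m_1$. So $|\alpha_k|\le\alpha_1^0$ for all $k$ if $m_1$ is large. The pair at $m_i$ has width at most $\log_2L(m_i)$. Thus, again for large $m_1$, the pairs do not overlap, and the distances between successive pairs tend to infinity.

*Step 2: properties of the process.* Let $I\subset[n,2n]$ be an interval. The pairs which meet $I$ have their indices among $r\le C\{1+|I|/G(n)\}$ consecutive integers. At most $r2^{-j}+1$ of these integers have $j(i)=j$. By (5.1),

$$\sum_{k\in I}|\xi_k|\le C\delta_n\sum_{j:\,2^j\le L(4n)}(r2^{-j}+1)2^{j/2}\le C\delta_n\Big\{\frac{|I|}{G(n)}+L(n)^{1/2}\Big\}.\tag{5.2}$$

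In particular,

$$\sum_{n\le k\le2n}k^s|\xi_k|\le C\{1/L(n)+n^{2s-1}L(n)^{3/2}\}.$$

By (i), these bounds are summable over $n=1,2,4,\dots$. So $\sum k^s|\xi_k|$ is finite and nonrandom, and (R1) holds. Fix $\theta\in(s,d)$. Then (5.2) gives (R2), and the bound on the width of the pairs gives (R3).

We fix a realization for which the conclusions of Propositions 4.2–4.4 hold. The resulting process satisfies (1.5), hence (1.4), as well as $c_n\sim Cn^{d-1}$ and $\sum n^s|a_n|<\infty$.

By (5.1), $\sum_{n\le k\le2n}\xi_k^2\le CL(n)/n$. Since $w$ is bounded away from zero, (F1) and (F2) give

$$\sum_{k>n}\phi_k^2\le\int|A-A_n|^2\le C(\sigma_n^2-\sigma^2)\le C\sum_{k>n}\alpha_k^2\le CL(n)/n.$$

Hence $\sum n^ta_n^2<\infty$ for every $t<1$.

*Step 3: the rate.* Fix $j$. We claim that

$$\sum_{k>n}\alpha_k\alpha_{k-j}=O(\delta_n^2).\tag{5.3}$$

All large $i$ with $j(i)=j$ are active. For large $k$, the product $\xi_k\xi_{k-j}$ equals $-y_i^2$ if $k=m_i$ with $j(i)=j$, and vanishes otherwise. Let $m$ be the first such $m_i$ greater than $n$. Then $m-n=O(G(n))$. By the definition of $y_i$, for large $n$,

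$$\sum_{k>n}(\alpha_k^0\alpha_{k-j}^0+\xi_k\xi_{k-j})=\sum_{n<k<m}\alpha_k^0\alpha_{k-j}^0=O(G(n)/n^2)=O(\delta_n^2).$$

The remaining terms of (5.3) are $\sum_{k>n}\xi_k\alpha_{k-j}^0$ and $\sum_{k>n-j}\xi_k\alpha_{k+j}^0$. In either sum, a complete pair contributes $O(y_iL(m_i)/m_i^2)$, because its two entries have opposite signs. Since $\sum y_i<\infty$, the complete pairs give $O(L(n)/n^2)$ in total. Each sum contains at most one incomplete pair, which contributes $O(L(n)^{1/2}\delta_n/n)$. Both bounds are $O(\delta_n^2)$, and (5.3) follows.

Finally, by (2.4),

$$p_j-p_{n,j}=\sum_{l=1}^j\sum_{k>n}\alpha_k\alpha_{k-l}\,p_{k-1-l,j-l}.$$

We use induction on $j$, starting from $p_{n,0}=p_0=1$. By the induction hypothesis, $p_{k-1-l,j-l}=p_{j-l}+O(\delta_n^2)$ uniformly in $k>n$. Now (5.3) and $\sum_k|\alpha_k\alpha_{k-l}|<\infty$ give $\phi_{n,j}-\phi_j=O(\delta_n^2)$. This proves (iii). □

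REMARK 2. Taking $s=0$ in Theorem 5.1, we see that the condition $\sum na_n^2<\infty$ in Theorem 3.2 cannot be replaced by $\sum n^ta_n^2<\infty$ for all $t<1$. This small relaxation changes the critical exponent of the rate from $1$ to $2$.

The last theorem shows that (1.1) cannot be omitted from Theorem 3.4.

THEOREM 5.2. (i) *For every $d\in(0,1/2)$ and $\theta\in(0,1)$, there is a process satisfying* (1.5) *such that, for all large $n$,*

$$\phi_{n,j}=\phi_j,\qquad1\le j\le n^\theta.\tag{5.4}$$

*If $\theta<d$, it can be chosen so that also $c_n\sim Cn^{d-1}$ for some $C>0$.*

(ii) *For no process satisfying* (1.4), *and no $\varepsilon>0$, does $\phi_{n,j}=\phi_j$ hold for all large $n$ and all $j\le\varepsilon n$.*

PROOF. (i) We use Matérn's hard-core thinning [16]. Fix a large $k_0$. Call distinct integers $k,l\ge k_0$ *neighbors* if $|k-l|\le\max(k,l)^\theta$. The neighbors of $k$ lie in $[k-k^\theta,k+2k^\theta]$. Let $\nu_k$ be one plus their number.

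Give the integers $k\ge k_0$ independent marks, uniformly distributed on $[0,1]$. Put $\alpha_k:=\nu_k\alpha_k^0$ if the mark of $k$ exceeds the marks of all its neighbors, and $\alpha_k:=0$ otherwise. For $1\le k<k_0$, put $\alpha_k:=\alpha_k^0$.

The first alternative has probability $1/\nu_k$, and $\nu_k\alpha_k^0=O(k^{\theta-1})$. So (R1) holds if $k_0$ is large. For $n\ge k_0$, the interval $[n,n+n^\theta]$ contains at most one nonzero $\alpha_k$, which gives (R2). Condition (R3) holds for large $K$, because the two families then depend on disjoint sets of marks. Thus Propositions 4.2 and 4.3 give the asserted properties of $w$ and $c_n$ for almost every realization.

For large $k$, we have $\alpha_k\alpha_{k-l}=0$ for $1\le l\le k^\theta$. By (2.4), $p_{k,j}=p_{k-1,j}$ for $j\le k^\theta$. This implies (5.4).

(ii) Suppose that the equalities hold. For each $n$, (2.4) is a triangular system for the products $\alpha_n\alpha_{n-l}$, with diagonal entries $1$. So $\alpha_n\alpha_{n-l}=0$ for large $n$ and $1\le l\le\varepsilon(n-1)$. Hence only $O(\log N)$ of $\alpha_1,\dots,\alpha_N$ are nonzero. Since $\alpha_n\to0$, we get $\sum_{n=1}^N|\alpha_n|=o(\log N)$, contrary to Lemma 3.1. □

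REMARK 3. The relation $c_n\sim Cn^{d-1}$ implies $\gamma(n)\sim C^2B(d,1-2d)n^{2d-1}$; see (2.22) in [12]. Thus the processes in Theorem 5.1(iii), and those in Theorem 5.2(i) with $\theta<d$, match a fractional ARIMA$(0,d,0)$ process to first order in their MA coefficients, their autocovariances and their spectral singularity. We do not know whether the restriction $\theta<d$ is needed for this.

## REFERENCES

[1] AZUMA, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Math. J.* **19** 357–367.

[2] BAXTER, G. (1961). A convergence equivalence related to polynomials orthogonal on the unit circle. *Trans. Amer. Math. Soc.* **99** 471–487.

[3] BAXTER, G. (1962). An asymptotic result for the finite predictor. *Math. Scand.* **10** 137–144.

[4] BINGHAM, N. H. (2012). Szegő's theorem and its probabilistic descendants. *Probab. Surv.* **9** 287–324.

[5] BINGHAM, N. H., GOLDIE, C. M. and TEUGELS, J. L. (1987). *Regular Variation*. Cambridge Univ. Press.

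[6] BINGHAM, N. H., INOUE, A. and KASAHARA, Y. (2012). An explicit representation of Verblunsky coefficients. *Statist. Probab. Lett.* **82** 403–410.

[7] CHIGANSKY, P. and KLEPTSYNA, M. (2025). Asymptotic analysis of the finite predictor for fractional Gaussian noise. arXiv:2504.01562.

[8] DĘBOWSKI, Ł. (2007). On processes with summable partial autocorrelations. *Statist. Probab. Lett.* **77** 752–759.

[9] HARRIS, W. A., JR. and LUTZ, D. A. (1974). On the asymptotic integration of linear differential systems. *J. Math. Anal. Appl.* **48** 1–16.

[10] HOSKING, J. R. M. (1981). Fractional differencing. *Biometrika* **68** 165–176.

[11] INOUE, A. (2008). AR and MA representation of partial autocorrelation functions, with applications. *Probab. Theory Related Fields* **140** 523–551.

[12] INOUE, A. and KASAHARA, Y. (2006). Explicit representation of finite predictor coefficients and its applications. *Ann. Statist.* **34** 973–993.

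[13] INOUE, A., KASAHARA, Y. and POURAHMADI, M. (2018). Baxter's inequality for finite predictor coefficients of multivariate long-memory stationary processes. *Bernoulli* **24** 1202–1232.

[14] KISELEV, A., LAST, Y. and SIMON, B. (1998). Modified Prüfer and EFGP transforms and the spectral analysis of one-dimensional Schrödinger operators. *Comm. Math. Phys.* **194** 1–45.

[15] MÁTÉ, A., NEVAI, P. and TOTIK, V. (1987). Extensions of Szegő's theory of orthogonal polynomials, II. *Constr. Approx.* **3** 51–72.

[16] MATÉRN, B. (1986). *Spatial Variation*, 2nd ed. Springer, Berlin.

[17] POURAHMADI, M. (2001). *Foundations of Time Series Analysis and Prediction Theory*. Wiley, New York.

[18] SIMON, B. (2005). *Orthogonal Polynomials on the Unit Circle*, Parts 1 and 2. Amer. Math. Soc., Providence, RI.

[19] SIMON, B. and ZLATOŠ, A. (2005). Higher-order Szegő theorems with two singular points. *J. Approx. Theory* **134** 114–129.

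[20] YANG, J. (2023). On the asymptotic behavior of a finite section of the optimal causal filter. arXiv:2302.02613.
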